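# On Minimal Squared-Variable Formulations for Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint $C(x)\succeq0$ on a $d\times d$ matrix can be replaced by the equation $C(x)=FF^\top$. Ding and Wright showed that this replacement preserves second-order points when all $d^2$ entries of $F$ are free, and that it can fail to do so when $F$ is symmetric. We show that $d(d+1)/2$ slack variables, the fewest that can parametrize the cone, are nevertheless enough. For every problem with smooth data and almost every matrix $P$, the second-order points of the formulation $PC(x)P^\top=F^2$, with $F$ symmetric, correspond exactly to those of the original problem. So do the local minimizers and the strict local minimizers. No eigenvalue condition, constraint qualification, or strict complementarity is assumed. The second-order correspondence extends to all symmetric cones.

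## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb S^d$ be smooth, where $\mathbb S^d$ is the space of real symmetric matrices of order $d$. The problem of interest is

$$\min_{x}\ f(x)\quad\text{s.t.}\quad C(x)\succeq 0.\tag{NSDP}$$

A square slack matrix turns it into an equality-constrained program:

$$\min_{x,\ F\in\mathbb R^{d\times d}}\ f(x)\quad\text{s.t.}\quad C(x)=FF^\top.\tag{SSV}$$

As in [DW25], 1C and 2NC stand for first-order and second-order necessary conditions, and 1P and 2NP for points that satisfy them. For (NSDP), 2NC is the weak condition, imposed on a subspace (Definition 1).

The main theorem of Ding and Wright [DW25, Theorem 3.1] says that the 2NPs of (NSDP) and (SSV) correspond exactly. However, (SSV) has $d(d-1)/2$ redundant variables, and for $d\ge2$ it has no strict local minimizer with $F\ne0$. Taking $F$ symmetric removes the redundancy. The correspondence is then known [DW25, Theorem 3.2] under the condition

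$$\sigma+\tau\neq0\quad\text{for all nonzero eigenvalues }\sigma,\tau\text{ of }F,\tag{EC}$$

which concerns the point that a solver happens to return. Without (EC), a 2NP of the symmetric formulation need not even give a 1P of (NSDP) [DW25, Example 3.1].

We choose an invertible matrix $P$ once, before solving, and consider

$$\min_{x,\ F\in\mathbb S^d}\ f(x)\quad\text{s.t.}\quad PC(x)P^\top=F^2.\tag{SSV-P}$$

This changes neither the objective nor the set of feasible $x$.

**Main result.** Theorem 2.1 gives the conclusion of the Ding–Wright theorem with about half as many slack variables.

> Fix any smooth $f$ and $C$. For almost every $P$, the following holds simultaneously at all feasible points $(x,F)$ of (SSV-P) and for all multipliers $S$: the triple $(x,F,S)$ is a 2NP of (SSV-P) if and only if $(x,P^\top SP)$ is a 2NP of (NSDP).

Thus a Gaussian $P$ works with probability one. The count $d(d+1)/2$ is optimal among formulations $C(x)=\varphi(y)$ in which a smooth map $\varphi$ parametrizes the semidefinite cone, because with fewer variables the image of $\varphi$ has measure zero.

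For polynomial data, a random integer matrix with polynomially many bits works with high probability. Moreover, one explicit real matrix works for all polynomial problems with rational coefficients (Theorem 2.2).

The result has two costs relative to [DW25]. A null set of matrices $P$, depending on the problem, is excluded, and more than two derivatives are used. Neither cost can be avoided for (SSV-P); see Proposition 3.1 and Example 2.1.

*Local minimizers.* For almost every $P$, the local minimizers of (NSDP) and (SSV-P) correspond, and so do the strict local minimizers (Theorem B.1). The first statement can fail for $P=I$ [DW25, Example B.1], and the second fails for (SSV).

**A variant: symmetric cones.** The argument does not need a nonsymmetric factor, so it carries over to Euclidean Jordan algebras. Theorem 4.1 gives the correspondence of 2NPs for every symmetric cone, with one slack variable per dimension. This covers second-order cones, products of cones, and the exceptional 27-dimensional cone.

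### 1.1 Related work

**Squared slacks.** The closest work is [DW25], which builds on the scalar theory in [DW23]. Earlier, Lourenço, Fukuda, and Fukushima [LFF18a] related 2NC for (NSDP) to 2NC for the symmetric formulation. They used the positive semidefinite square root and assumed transversality, strict complementarity, and a positive semidefinite multiplier. Squared slacks for second-order and symmetric cones are studied in [FF16, LFF18b], and a slack formulation for the exponential cone in [LF26].

In Theorem 2.1, the implication from (NSDP) to (SSV-P) follows from [DW25, Theorem 3.2], and we reprove it for completeness. The new part is the converse without (EC).

**Parametrizations.** The effect of a fixed parametrization on stationary points, uniformly over all objectives, is analyzed in [LKB22, YGY25]. Ding [Din26] studies growth and error bounds for overparametrized factorizations. Yamakawa et al. [YIFY21] use triangular factors to remove redundant variables in linear semidefinite programs. Example 3.1 shows that our theorem is false for triangular factors.

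**Genericity.** Results such as [BVB20, DIL16] hold for almost every cost or almost every perturbation of the problem. Here the problem is arbitrary, and only its formulation is generic. The idea of using a general translate under a group action comes from transversality theory; see [Kle74]. Lemma 2.2 is a consequence of Sard's theorem in that tradition, and we claim no novelty for it.

### 1.2 Notation

Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and the Frobenius norm. The derivative of $C$ at $x$ is $DC_x$, with adjoint $DC_x^*$. Smooth means $C^\infty$. For $X\succeq0$, we write $X^\dagger$ for the pseudoinverse and $\Pi_X$ for the orthogonal projector onto the null space, and we set

$$\mathcal T(X):=\{W\in\mathbb S^d:\Pi_XW\Pi_X=0\}.$$

Given $(x,\Lambda)$, the Hessian of $f(\cdot)-\langle\Lambda,C(\cdot)\rangle$ at $x$ is denoted by $H$, and $H[u,z]:=u^\top Hz$.

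### 1.3 Outline

Section 2 proves the main result and discusses the choice of $P$. Section 3 treats direct substitution, and Section 4 treats symmetric cones. Appendix A proves the lemma based on Sard's theorem, and Appendix B deals with local minimizers.

## 2 Slack-variable formulations

### 2.1 Equivalence between 2NPs of (NSDP) and (SSV-P)

The first definition is that of [DW25]. The second is the standard one for equality constraints.

**Definition 1** (Conditions for (NSDP)). The pair $(x,\Lambda)$ satisfies 1C if

$$\nabla f(x)=DC_x^*(\Lambda),\qquad C(x)\succeq0,\qquad\Lambda\succeq0,\qquad\Lambda C(x)=0.$$

It satisfies 2NC if, in addition,

$$H[u,u]+2\operatorname{tr}\big(\Lambda WC(x)^\dagger W\big)\ge0\quad\text{whenever }W=DC_x[u]\in\mathcal T(C(x)).$$

**Definition 2** (Conditions for (SSV-P)). For $(x,F,S)\in\mathbb R^n\times\mathbb S^d\times\mathbb S^d$, put

$$\Lambda:=P^\top SP,\qquad X:=PC(x)P^\top,\qquad\mathcal Az:=P\,DC_x[z]\,P^\top.$$

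The triple satisfies 1C if $\nabla f(x)=\mathcal A^*S$, $X=F^2$, and $SF+FS=0$. It satisfies 2NC if, in addition, the quadratic form

$$Q(z,\Delta):=H[z,z]+2\operatorname{tr}(S\Delta^2)$$

is nonnegative on the subspace

$$\mathcal E:=\{(z,\Delta)\in\mathbb R^n\times\mathbb S^d:\mathcal Az=F\Delta+\Delta F\}.$$

Two lemmas prepare for the theorem. The first puts Definition 1 in a form that is invariant under congruence.

**Lemma 2.1.** *For $Y\succeq0$ we have $\mathcal T(Y)=\{BY+YB^\top:B\in\mathbb R^{d\times d}\}$. In the notation of Definition 2, $(x,\Lambda)$ is a 2NP of (NSDP) if and only if*

$$\nabla f(x)=\mathcal A^*S,\qquad X\succeq0,\qquad S\succeq0,\qquad SX=0,\tag{1}$$

*and, for all $u\in\mathbb R^n$ and $A\in\mathbb R^{d\times d}$,*

$$\mathcal Au=AX+XA^\top\quad\Longrightarrow\quad H[u,u]+2\operatorname{tr}(SAXA^\top)\ge0.\tag{2}$$

*Proof.* Clearly $BY+YB^\top\in\mathcal T(Y)$. Conversely, for $W\in\mathcal T(Y)$, the matrix $B=\frac12(I+\Pi_Y)WY^\dagger$ gives $BY+YB^\top=W-\Pi_YW\Pi_Y=W$.

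If $\Lambda Y=0$ and $W=BY+YB^\top$, then $\Lambda W=\Lambda BY$ and $W\Lambda=YB^\top\Lambda$. Hence $\operatorname{tr}(\Lambda WY^\dagger W)=\operatorname{tr}(\Lambda BYB^\top)$. Taking $Y=C(x)$ and $A=PBP^{-1}$ turns Definition 1 into (1) and (2). ∎

The second lemma says that, for almost every parameter, each solution of a smooth system can follow any change of the parameter to first order. It makes no rank assumption. The proof is in Appendix A.

**Lemma 2.2.** *Let $\Phi(w,\theta)$ be a $C^{q+1}$ map from an open subset of $\mathbb R^q\times\mathbb R^p$ to $\mathbb R^m$. Then almost every $\theta$ satisfies*

$$\operatorname{range}D_\theta\Phi(w,\theta)\subseteq\operatorname{range}D_w\Phi(w,\theta)\quad\text{for all }w\text{ with }\Phi(w,\theta)=0.\tag{3}$$

We apply it with $w=(x,F,S)$ and $\theta=P$ to three maps:

$$\begin{aligned}
\Phi_0&:=PC(x)P^\top-F^2,\\
\Phi_1&:=\big(\nabla f(x)-DC_x^*(P^\top SP),\ \ \Phi_0,\ \ SF+FS\big),\\
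\Phi_2&:=\big(\nabla f(x)-DC_x^*(P^\top SP),\ \ \Phi_0,\ \ SF\big).
\end{aligned}$$

Call $P$ *admissible* if it is invertible and satisfies (3) for all three maps.

**Theorem 2.1.** *Let $f$ and $C$ be smooth (class $C^{n+d^2+d+2}$ is enough). Then almost every $P\in\mathbb R^{d\times d}$ is admissible. For every admissible $P$ and every feasible point $(x,F)$ of (SSV-P), the following hold.*

*(a) For every $S\in\mathbb S^d$, the triple $(x,F,S)$ is a 2NP of (SSV-P) if and only if $(x,P^\top SP)$ is a 2NP of (NSDP).*

*(b) The constraint of (SSV-P) has a surjective derivative at $(x,F)$ if and only if (NSDP) satisfies the transversality condition $\operatorname{range}DC_x+\mathcal T(C(x))=\mathbb S^d$.*

*Proof.* The first claim is Lemma 2.2 with $q=n+d(d+1)$.

**2NC for (NSDP) yields 2NC for (SSV-P).** Assume (1) and (2). Since $F$ and $X=F^2$ have the same range, $SF=0$, so 1C holds. Given $(z,\Delta)\in\mathcal E$, put $A=\Delta F^\dagger$. Then

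$$AX+XA^\top=\Delta F+F\Delta=\mathcal Az,\qquad AXA^\top=\Delta(I-\Pi_X)\Delta\preceq\Delta^2.$$

Since $S\succeq0$, (2) gives $Q(z,\Delta)\ge0$.

**2NC for (SSV-P) yields 2NC for (NSDP).** Let $w=(x,F,S)$ be a 2NP. Suppose that $\Phi_i(w,P)=0$ for some $i\in\{1,2\}$, and let $A\in\mathbb R^{d\times d}$. By (3), there is $(z,\Delta,M)\in\mathbb R^n\times\mathbb S^d\times\mathbb S^d$ such that the derivative of $\Phi_i$ in the direction $((z,\Delta,M),-AP)$ vanishes. Written out, this says

$$Hz=\mathcal A^*N,\qquad\text{where }N:=M-A^\top S-SA,\tag{4}$$

$$\mathcal Az=F\Delta+\Delta F+AX+XA^\top,\tag{5}$$

together with

$$MF+FM+S\Delta+\Delta S=0\quad\text{if }i=1,\tag{6}$$

$$MF+S\Delta=0\quad\text{if }i=2.\tag{7}$$

At the outset we know only that $\Phi_1(w,P)=0$.

*Step 1: complementarity.* Since $SF=-FS$, the matrices $S$ and $X=F^2$ commute. Thus $\Delta_0:=SX$ is symmetric. It satisfies $F\Delta_0+\Delta_0F=0$, so $(0,\Delta_0)\in\mathcal E$. Also

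$$\operatorname{tr}(S\Delta_0^2)=\operatorname{tr}(S^3F^4)=\operatorname{tr}(FS^3F^3)=-\operatorname{tr}(S^3F^4),$$

so $Q(0,\Delta_0)=0$. A zero of a positive semidefinite quadratic form lies in the kernel of the associated bilinear form. Therefore

$$\operatorname{tr}(S^2X\Delta')=0\qquad\text{for all }(z',\Delta')\in\mathcal E.\tag{8}$$

Take a solution of (4)–(6) with $A=F$. Then $AX+XA^\top=FX+XF$, so (5) says that $(z,\Delta+X)\in\mathcal E$. By (8),

$$\operatorname{tr}(S^2X\Delta)+\operatorname{tr}(S^2X^2)=0.$$

Now take the inner product of (6) with $\Delta_0$. The terms in $M$ give $\langle M,F\Delta_0+\Delta_0F\rangle=0$, which leaves $\operatorname{tr}(S^2X\Delta)=0$. Hence $\|SX\|^2=\operatorname{tr}(S^2X^2)=0$. It follows that $SF=0$, and so $\Phi_2(w,P)=0$.

*Step 2: the sign of the multiplier.* If $v$ is a unit vector with $Fv=0$, then $(0,vv^\top)\in\mathcal E$, and $2v^\top Sv=Q(0,vv^\top)\ge0$. Step 1 gives $S=\Pi_XS\Pi_X$, so $S\succeq0$. This proves (1).

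*Step 3: the curvature inequality.* Let $\mathcal Au=AX+XA^\top$. Take a solution of (4), (5), and (7) for this $A$. By (5), we have $(z-u,\Delta)\in\mathcal E$ and

$$\mathcal A(z-2u)=(\Delta-AF)F+F(\Delta-AF)^\top.$$

By (7) and $SF=0$, we have $NF=-S(\Delta+AF)$. Using (4),

$$\begin{aligned}
H[z-u,z-u]-H[u,u]&=\langle N,\mathcal A(z-2u)\rangle=2\langle NF,\Delta-AF\rangle\\
&=-2\langle S(\Delta+AF),\Delta-AF\rangle\\
&=-2\operatorname{tr}(S\Delta^2)+2\operatorname{tr}(SAXA^\top).
\end{aligned}$$

Therefore

$$H[u,u]+2\operatorname{tr}(SAXA^\top)=Q(z-u,\Delta)\ge0.$$

This is (2), and (a) follows from Lemma 2.1.

**Part (b).** The range of $(z,\Delta)\mapsto\mathcal Az-F\Delta-\Delta F$ lies in $\operatorname{range}\mathcal A+\mathcal T(X)$. It contains $\operatorname{range}\mathcal A$, and by (3) it contains $\operatorname{range}D_P\Phi_0=\mathcal T(X)$. So it equals

$$\operatorname{range}\mathcal A+\mathcal T(X)=P\big(\operatorname{range}DC_x+\mathcal T(C(x))\big)P^\top.\qquad∎$$

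**Remark 2.1.** A generic $P$ does not force (EC), so the theorem does not follow from [DW25, Theorem 3.2]. For example, minimize $(\operatorname{tr}Y-1)^2$ subject to $Y\succeq0$, with $d\ge2$. For every invertible $P$, some minimizer $Y$ makes $PYP^\top$ a positive multiple of $I$, which has square roots that violate (EC).

The number of derivatives in the theorem must grow with $n$.

**Example 2.1.** Let $n\ge5$ and $d=2$. Whitney [Whi35] constructed a $C^{n-3}$ function $\omega$ on $\mathbb R^{n-2}$ that is nonconstant on a connected set of critical points. After an affine change of its values, its critical values include $[-1,1]$. Write $x=(\xi,a,b)$ and set

$$f(x)=-(b-\omega(\xi))^2,\qquad C(x)=\begin{bmatrix}1+a&b\\b&1-a\end{bmatrix}.$$

We show that conclusion (a) fails for *every* invertible $P$.

Choose $(a,b)$ so that $C(x)$ is a positive multiple of $(P^\top P)^{-1}$. Then $X=\sigma^2I$ for some $\sigma>0$, and $|b|<1$. Choose a critical point $\xi$ of $\omega$ with $\omega(\xi)=b$. Then $\nabla f(x)=0$, and for $S=0$ we have $H[z,z]=-2z_b^2$. Since $C(x)\succ0$ forces $\Lambda=0$, no multiplier makes $x$ a 2NP of (NSDP).

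The matrix $K=P\operatorname{diag}(1,-1)P^\top$ is indefinite, so its traceless part is nonzero. Scale that part to obtain $F$ with $F^2=\sigma^2I$. Then

$$F\Delta+\Delta F=(\operatorname{tr}\Delta)F+\langle F,\Delta\rangle I\in\operatorname{span}\{I,K\}.$$

So $(z,\Delta)\in\mathcal E$ implies $DC_x[z]\in\operatorname{span}\{C(x),\operatorname{diag}(1,-1)\}$. As $DC_x[z]$ is traceless, this gives $z_b=0$. Thus $Q=0$ on $\mathcal E$, and $(x,F,0)$ is a 2NP of (SSV-P).

### 2.2 Choosing $P$ for polynomial data

We use three facts from [Hei83] about complex affine varieties. The degree of a variety means the sum of the degrees of its irreducible components.

- A variety defined by $k$ equations of degree at most $e$ has degree at most $e^k$.
- Passing to the Zariski closure of a linear image does not increase the degree.
- A variety of degree $e$ is the common zero set of polynomials of degree at most $e$.

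**Theorem 2.2.** *Let $f$ and $C$ be polynomial of degree at most $\ell$, where $\ell\ge1$, and put $\beta=4d^2(\ell+2)^{2n+4d^2+1}$.*

*(a) Let $0<\epsilon<1$. If the entries of $P$ are independent and uniform on $\{1,\dots,\lceil\beta/\epsilon\rceil\}$, then $P$ is admissible with probability at least $1-\epsilon$. Each entry has $O((n+d^2)\log(\ell+2)+\log(1/\epsilon))$ bits.*

*(b) Let $P_{ij}=\exp(\sqrt{p_{ij}})$, where the $p_{ij}$ are distinct primes. Then $P$ is admissible for all polynomial $f$ and $C$ with rational coefficients, for all $n$ and $\ell$.*

*Proof.* Number the entries of $P$ as $\theta_1,\dots,\theta_{d^2}$, and use matrix entries as coordinates throughout. For $i\in\{0,1,2\}$ and $j\le d^2$, let $Z_{ij}$ be the set of complex solutions $(w,P,\eta)$ of

$$\Phi_i(w,P)=0,\qquad\eta^\top D_w\Phi_i(w,P)=0,\qquad\eta^\top\partial_{\theta_j}\Phi_i(w,P)=1.$$

A matrix $P$ that violates (3) lies in the projection of some $Z_{ij}$.

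Apply Lemma 2.2 to the complexification of $\Phi_i$, regarded as a real smooth map. It shows that this projection has measure zero in $\mathbb C^{d\times d}$. The projection is constructible, so it is not Zariski dense.

The variety $Z_{ij}$ is defined by at most $2(n+2d^2)+1$ equations of degree at most $\ell+2$. By the three facts above, a nonzero polynomial of degree at most $(\ell+2)^{2n+4d^2+1}$ vanishes on its projection. Multiplying these $3d^2$ polynomials and $\det P$ gives a nonzero polynomial of degree at most $\beta$ that vanishes at every inadmissible $P$. By the Schwartz–Zippel lemma [Sch80], it vanishes on at most a fraction $\beta/\lceil\beta/\epsilon\rceil\le\epsilon$ of the grid. This proves (a).

For rational data, the elimination ideals of the $Z_{ij}$ are nonzero and defined over $\mathbb Q$. So some nonzero rational polynomial vanishes at every inadmissible $P$. The numbers $\sqrt{p_{ij}}$ are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent, which proves (b). ∎

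## 3 Direct substitution

When the matrix itself is the variable, the problem

$$\min_{Y\in\mathbb S^d}\ h(Y)\quad\text{s.t.}\quad Y\succeq0\tag{BC}$$

has the unconstrained reformulation

$$\min_{F\in\mathbb S^d}\ g(F):=h(RF^2R^\top),\tag{DSS-R}$$

where $R$ is invertible. The 2NPs of (BC) are given by Definition 1 with $C(Y)=Y$ and $\Lambda=\nabla h(Y)$. A 2NP of an unconstrained problem is a point with zero gradient and positive semidefinite Hessian.

**Theorem 3.1.** *Let $h$ be smooth. For almost every $R$ and all $F\in\mathbb S^d$, the matrix $F$ is a 2NP of (DSS-R) if and only if $RF^2R^\top$ is a 2NP of (BC). The same holds for local minimizers and for strict local minimizers.*

*Proof.* Consider (SSV-P) for (BC) with $P=R^{-1}$. Its feasible set is the graph of $F\mapsto Y=RF^2R^\top$, and stationarity in $Y$ means $S=R^\top\nabla h(Y)R$. The chain rule gives

$$\nabla g(F)=SF+FS,\qquad D^2g_F[\Delta,\Delta]=Q\big(R(F\Delta+\Delta F)R^\top,\Delta\big).$$

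So the 2NPs and the (strict) local minimizers of (DSS-R) are those of (SSV-P). Since inversion preserves null sets, Theorems 2.1 and B.1 apply. ∎

Formulation (DSS-R) confines the factor of $Y$ to the subspace $R\,\mathbb S^d$. The next result shows that no proper subspace serves all objectives at once. Among linear restrictions of the factor, therefore, the $d^2$ variables of [DW25] can be reduced only by allowing an exceptional set that depends on the problem.

**Proposition 3.1.** *Let $\mathcal L\subsetneq\mathbb R^{d\times d}$ be a subspace that contains an invertible matrix. Then there are a quadratic $h$ and a 2NP $F$ of $\min_{F\in\mathcal L}h(FF^\top)$ such that $FF^\top$ is not a 2NP of (BC).*

*Proof.* Orthogonal projectors generate the algebra $\mathbb R^{d\times d}$. Since $\mathcal L$ is proper and contains an invertible matrix, some orthogonal projector $\Theta$ has $\Theta\mathcal L\not\subseteq\mathcal L$.

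The map $F\mapsto\operatorname{proj}_{\mathcal L}(\Theta F)$ is self-adjoint on $\mathcal L$. An eigenvector $F$ with eigenvalue $\lambda$ satisfies $\|\Theta F\|^2=\lambda\|F\|^2$. So $\lambda\in[0,1]$, and $\Theta F=\lambda F$ if $\lambda\in\{0,1\}$. Because $\mathcal L$ is not invariant under $\Theta$, some eigenvector $F$ has $0<\lambda<1$. Then $B=\Theta-\lambda I$ is invertible and $BF\perp\mathcal L$.

Put $X=FF^\top$ and $h(Y)=-\langle B,Y-X\rangle^2$, so that $\nabla h(X)=0$. The Hessian of the factored objective at $F$ in a direction $\Delta\in\mathcal L$ is $-8\langle BF,\Delta\rangle^2=0$. Hence $F$ is a 2NP. But $W=BX+XB\in\mathcal T(X)$ has $D^2h_X[W,W]=-8\|BF\|^4<0$. ∎

Triangular factors also have $d(d+1)/2$ entries, but no choice of $R$ repairs them.

**Example 3.1.** Let $d\ge2$ and $h(Y)=\frac12\|Y-I\|^2$, and minimize $h(RLL^\top R^\top)$ over lower triangular $L$. Write $R$ as an orthogonal matrix times a lower triangular one. Since $h$ is orthogonally invariant, a linear change of $L$ reduces the problem to the case $R=I$.

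Take $L=\sum_{j<d}e_{j+1}e_j^\top$. Then $\nabla h(LL^\top)=-e_1e_1^\top$, so $LL^\top$ is not a 1P of (BC). The gradient in $L$ vanishes, because $e_1^\top L=0$. For lower triangular $\Delta$, the matrix $W=L\Delta^\top+\Delta L^\top$ has $W_{12}=W_{21}=\Delta_{11}$. The Hessian in the direction $\Delta$ is thus $\|W\|^2-2\Delta_{11}^2\ge0$, and $L$ is a 2NP.

## 4 Symmetric cones

Let $V$ be a Euclidean Jordan algebra with product $\circ$, so that each operator $L_a:b\mapsto a\circ b$ is self-adjoint. Let $\mathcal K=\{y^2:y\in V\}$. Let $\Gamma$ be the group of linear automorphisms of $\mathcal K$, with Lie algebra $\mathfrak g$. We use the following facts [FK94, Chapters III and IV].

- The cone $\mathcal K$ is self-dual, and $L_a\in\mathfrak g$ for all $a\in V$.
- Each $y\in V$ gives an orthogonal Peirce decomposition $V=\bigoplus V_{\sigma\tau}$, indexed by unordered pairs of eigenvalues of $y$, with $\sigma=\tau$ allowed. On $V_{\sigma\tau}$, the operators $L_y$ and $L_{y^2}$ act as $(\sigma+\tau)/2$ and $(\sigma^2+\tau^2)/2$.
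- Products of spaces with disjoint index sets vanish. Also $V_{\sigma\tau}\circ V_{\sigma\tau}\subseteq V_{\sigma\sigma}+V_{\tau\tau}$ and $V_{\tau\tau}\circ V_{\sigma\tau}\subseteq V_{\sigma\tau}$.

A space with an index that is not an eigenvalue is taken to be $\{0\}$. For smooth $f$ and $c:\mathbb R^n\to V$, and for $\gamma\in\Gamma$, we compare

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)\in\mathcal K\tag{NSCP}$$

with

$$\min_{x,\ y\in V}\ f(x)\quad\text{s.t.}\quad\gamma c(x)=y^2.\tag{SSV-J}$$

**Definition 3.** Let $H$ be the Hessian of $f-\langle\lambda,c\rangle$ at $x$. The pair $(x,\lambda)$ is a 2NP of (NSCP) if $\nabla f(x)=Dc_x^*\lambda$, both $c(x)$ and $\lambda$ lie in $\mathcal K$, $\langle\lambda,c(x)\rangle=0$, and

$$H[u,u]+\langle\lambda,A^2c(x)\rangle\ge0\quad\text{whenever }A\in\mathfrak g\text{ and }Dc_x[u]=Ac(x).$$

For (SSV-J), put $\lambda=\gamma^*s$ and $\mathcal A=\gamma Dc_x$. A feasible point $(x,y)$ with multiplier $s$ is a 2NP if $\nabla f(x)=\mathcal A^*s$, $s\circ y=0$, and $Q(z,\delta):=H[z,z]+2\langle s,\delta^2\rangle$ is nonnegative on $\mathcal E:=\{(z,\delta):\mathcal Az=2y\circ\delta\}$.

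The vector $A^2c(x)$ is the acceleration of the curve $e^{tA}c(x)$ in $\mathcal K$. For $V=\mathbb S^d$, the elements of $\mathfrak g$ are the maps $Y\mapsto BY+YB^\top$, and Lemma 2.1 shows that we recover Definition 1.

**Theorem 4.1.** *For almost every $\gamma\in\Gamma$, in the sense of Haar measure, the following holds for all feasible $(x,y)$ and all $s\in V$. The triple $(x,y,s)$ is a 2NP of (SSV-J) if and only if $(x,\gamma^*s)$ is a 2NP of (NSCP).*

*Proof.* Put $X=y^2$ and use the Peirce decomposition for $y$. Conjugation by $\gamma$ preserves $\mathfrak g$, and $\gamma^*\mathcal K=\mathcal K$. We may therefore write the conditions for (NSCP) with $(X,s,\mathcal A)$ in place of $(c(x),\lambda,Dc_x)$.

The operator $L_X$ is positive semidefinite with kernel $V_{00}$, and $\langle v^2,X\rangle=\langle v,L_Xv\rangle$. So $\mathcal K\cap X^\perp$ is the cone of squares of the subalgebra $V_{00}$, and it spans $V_{00}$. For $\mu$ in this cone and $A\in\mathfrak g$, the function $\langle\mu,e^{tA}X\rangle$ is minimized at $t=0$. Hence $\mathfrak gX\subseteq V_{00}^\perp=\operatorname{range}L_X$.

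If $s\in V_{00}$, it follows that $s\perp(AB-BA)X$ for $A,B\in\mathfrak g$. Thus $AX=BX$ implies

$$\langle s,A^2X\rangle=\langle s,ABX\rangle=\langle s,BAX\rangle=\langle s,B^2X\rangle.$$

So it suffices to test operators $A=L_a$ in Definition 3.

**2NC for (NSCP) yields 2NC for (SSV-J).** We have $s\in V_{00}$, so $s\circ y=0$. Let $(z,\delta)\in\mathcal E$, and let $\delta_\sigma$ be the component of $\delta$ in $V_{\sigma0}$. The element $a=L_X^\dagger(2y\circ\delta)$ satisfies $L_aX=\mathcal Az$. For $\sigma\ne0$, the components of $a$ and $L_aX$ in $V_{\sigma0}$ are $2\delta_\sigma/\sigma$ and $\sigma\delta_\sigma$. The operator $L_s$ preserves each $V_{\sigma0}$ and annihilates the other Peirce spaces. Therefore

$$\langle s,L_a^2X\rangle=2\sum_{\sigma\ne0}\langle s,\delta_\sigma^2\rangle=2\langle s,\delta^2\rangle-2\langle s,\delta_0^2\rangle\le2\langle s,\delta^2\rangle,$$

which gives $Q(z,\delta)\ge0$.

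**2NC for (SSV-J) yields 2NC for (NSCP).** Apply Lemma 2.2, in countably many charts of $\Gamma$, to two systems: the first-order equations of (SSV-J), and those equations together with $s\circ y^2=0$. Let $\gamma$ lie outside the exceptional sets. At a solution, and for any $A\in\mathfrak g$, the parameter direction $-A\gamma$ gives $(z,\delta,m)$ with

$$Hz=\mathcal A^*(m-A^*s),\qquad\mathcal Az=2y\circ\delta+AX,\qquad m\circ y+s\circ\delta=0.\tag{9}$$

For the second system we obtain, in addition,

$$m\circ X+2s\circ(y\circ\delta)=0.\tag{10}$$

Since $s\circ y=0$, we can write $s=s_0+s_1$ with $s_0\in V_{00}$ and $s_1\in\bigoplus_{\sigma>0}V_{\sigma,-\sigma}$. The Peirce rules give $y\circ s_1=0$, $s_0\circ s_1=0$, and $\langle s,s_1^2\rangle=0$. Thus $(0,s_1)\in\mathcal E$ and $Q(0,s_1)=0$. As in (8), it follows that $\langle s_1^2,\delta'\rangle=0$ for all $(z',\delta')\in\mathcal E$.

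Take $A=2L_y$ in (9). Then $(z,\delta+X)\in\mathcal E$. Pairing the last equation of (9) with $s_1$ gives $\langle s_1^2,\delta\rangle=0$. Hence $\langle s_1,L_Xs_1\rangle=\langle s_1^2,X\rangle=0$, so $s_1=0$. We conclude that $s\in V_{00}$ and $s\circ X=0$.

For every $\delta'\in V_{00}$ we have $(0,\delta')\in\mathcal E$, so $\langle s,\delta'^2\rangle\ge0$. Self-duality in $V_{00}$ gives $s\in\mathcal K$.

Finally, let $\mathcal Au=a\circ X$, and take a solution of (9) and (10) with $A=L_a$. Then $(z-u,\delta)\in\mathcal E$, and

$$\begin{aligned}
H[z,z-2u]&=\langle m-a\circ s,\ 2y\circ\delta-a\circ X\rangle\\
&=2\langle m\circ y,\delta\rangle-\langle a,\ m\circ X+2s\circ(y\circ\delta)\rangle+\langle s,L_a^2X\rangle\\
&=-2\langle s,\delta^2\rangle+\langle s,L_a^2X\rangle.
\end{aligned}$$

Therefore $H[u,u]+\langle s,L_a^2X\rangle=Q(z-u,\delta)\ge0$. ∎

## 5 Conclusion

For any given smooth problem, the redundant variables of (SSV) can be replaced by one random congruence. The resulting formulation has the smallest possible number of slack variables. It preserves second-order points, local minimizers, strict local minimizers, and regularity of the constraint.

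Our results concern exact points. We have not bounded the effect of $P$ on conditioning or on approximate second-order points. We also leave open whether Proposition 3.1 extends from subspaces to arbitrary smooth parametrizations with fewer than $d^2$ variables.

## Appendix A. Proof of Lemma 2.2

Sard's theorem [Sar42] states that the critical values of a $C^r$ map from a manifold of dimension $e$ to $\mathbb R^p$ form a null set if $r>\max\{e-p,0\}$.

Let $Z_k$ be the set of zeros of $\Phi$ at which the full derivative $D\Phi$ has rank $k$. Near a point of $Z_k$, choose $k$ components $\widehat\Phi$ of $\Phi$ whose gradients are independent on an open neighborhood $U$. Then $\mathcal M=U\cap\{\widehat\Phi=0\}$ is a $C^{q+1}$ manifold of dimension $q+p-k$ that contains $Z_k\cap U$. (If $k=0$, take $\mathcal M=U$.) At each point of $Z_k\cap U$, the tangent space of $\mathcal M$ is $\ker D\widehat\Phi$. This equals $\ker D\Phi$, because both derivatives have rank $k$.

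Countably many such sets $Z_k\cap U$ cover the zero set of $\Phi$. By Sard's theorem, almost every $\theta$ is a regular value of all the corresponding projections $\mathcal M\to\mathbb R^p$. Fix such a $\theta$ and a zero $(w,\theta)$. Then $\ker D\Phi(w,\theta)$ projects onto $\mathbb R^p$. That is, for each $\theta'$ there is $w'$ with $D_w\Phi[w']+D_\theta\Phi[\theta']=0$, which is (3). ∎

## Appendix B. Relationship between local minimizers of (NSDP) and (SSV-P)

When (EC) fails, a positive semidefinite matrix near $F^2$ may have no symmetric square root near $F$. Such a root does exist in a region shaped like a double cone with vertex $F^2$.

**Lemma B.1.** *Let $F\in\mathbb S^d$. Let $J\in\mathbb S^d$ act as $-1$ on the eigenspaces of $F$ with negative eigenvalue and as $+1$ on the others. Put $Y_t=(I+tJ)F^2(I+tJ)$. For every $\epsilon>0$ there is $\delta>0$ such that, whenever*

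$$0<|t|<\delta,\qquad Y\succeq0,\qquad\|Y-Y_t\|<\delta|t|,$$

*we have $Y=G^2$ for some $G\in\mathbb S^d$ with $\|G-F\|<\epsilon$.*

*Proof.* The eigenvalues of $Y_t$ form two groups: $\sigma^2(1+t)^2$ for eigenvalues $\sigma\ge0$ of $F$, and $\tau^2(1-t)^2$ for eigenvalues $\tau<0$. The difference of two such numbers is $4\tau^2t$ if $\sigma=-\tau$. Otherwise it has a nonzero limit as $t\to0$. So there is $c>0$ such that the groups are at least $4c|t|$ apart for all small $t$.

Choose $\psi:\mathbb R\to\mathbb R$, with Lipschitz constant at most $1/(c|t|)$, that equals $1$ within $c|t|$ of the first group and $-1$ within $c|t|$ of the second. Then $\psi(Y_t)=J$. If $\delta\le c$, Weyl's inequality gives $\psi(Y)^2=I$. So $G=\psi(Y)Y^{1/2}$ is a symmetric square root of $Y$.

Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigensystems of $Y$ and $Y_t$. Then

$$\|\psi(Y)-J\|^2=\sum_{i,j}\big(\psi(\lambda_i)-\psi(\mu_j)\big)^2(u_i^\top v_j)^2\le\frac{\|Y-Y_t\|^2}{c^2t^2}\le\frac{\delta^2}{c^2}.$$

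As $\delta\to0$, we thus have $\psi(Y)\to J$ and $Y\to F^2$, uniformly over the allowed pairs $(t,Y)$. Hence $G\to J(F^2)^{1/2}=F$. ∎

**Theorem B.1.** *Let $f$ and $C$ be continuous. For almost every $P$, a feasible point $(x,F)$ is a local minimizer of (SSV-P) if and only if $x$ is a local minimizer of (NSDP). The same holds for strict local minimizers.*

*Proof.* **Local minimizers.** If $x$ is a local minimizer, then so is $(x,F)$, for every invertible $P$.

For the converse, take open sets $U\subset\mathbb R^n$ and $\mathcal O\subset\mathbb S^d$ from fixed countable bases, and define

$$v(P):=\inf\{f(x'):x'\in U,\ G\in\mathcal O,\ PC(x')P^\top=G^2\}\in[-\infty,\infty].$$

Let $\mathcal B$ be the set of invertible $P$ for which this infimum is attained at some $(x,F)$ such that $x$ is not a local minimizer of (NSDP). Every invertible $P$ at which the converse fails belongs to $\mathcal B$ for some choice of $(U,\mathcal O)$. So it suffices to show that $\mathcal B$ is null.

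Let $P\in\mathcal B$, with corresponding point $(x,F)$. Choose $\epsilon$ so that $\mathcal O$ contains the $\epsilon$-ball about $F$, and take $J$, $Y_t$, and $\delta\le1$ from Lemma B.1. For $P'=(I+tA)P$,

$$P'C(x)P'^\top-Y_t=t\big[(A-J)F^2+F^2(A-J)^\top\big]+t^2\big[AF^2A^\top-JF^2J\big].$$

This has norm less than $\delta|t|$ for all $A$ in a fixed neighborhood of $J$ and all $0<|t|<\delta$.

Fix such $A$ and $t$. The strict inequality persists when $C(x)$ is replaced by $C(x')$ with $x'$ close to $x$. Since $x$ is not a local minimizer, we can choose such an $x'\in U$ with $C(x')\succeq0$ and $f(x')<f(x)$. By Lemma B.1, $P'C(x')P'^\top$ has a square root in $\mathcal O$. So $v(P')<v(P)$.

Consequently there are an open ball $\mathcal D\subset\mathbb R^{d\times d}\setminus\{0\}$, with rational center and radius, and a rational $\rho>0$ such that

$$v(P+B)<v(P)\quad\text{for all }B\in\Omega:=\{tB':B'\in\mathcal D,\ 0<|t|<\rho\}.\tag{11}$$

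Fix one of the countably many pairs $(\mathcal D,\rho)$, and let $\mathcal B'$ be the set of matrices $P$ that satisfy (11). Since $\Omega=-\Omega$, no two points of $\mathcal B'$ differ by an element of $\Omega$. Since $\Omega$ is open, the same is true of the closure of $\mathcal B'$. This closure therefore meets every line parallel to a fixed $B'\in\mathcal D$ in a discrete set. By Fubini's theorem it is null, and so $\mathcal B$ is null.

**Strict local minimizers.** Problem (NSDP) has at most countably many strict local minimizers, since each is the unique feasible minimizer in some basic open set. Let $x$ be one of them, and let $r=\operatorname{rank}C(x)$.

For almost every $P$, the nonzero eigenvalues of $PC(x)P^\top$ are distinct. This is trivial if $r\le1$. If $r\ge2$, it holds because the discriminant of $\lambda^{r-d}\det(\lambda I-PC(x)P^\top)$ is a nonzero polynomial in $P$. For such $P$, the matrix $PC(x)P^\top$ has only $2^r$ symmetric square roots. Each root $F$ is then isolated, so $(x,F)$ is a strict local minimizer. The union of the countably many exceptional sets is null.

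The converse holds for every invertible $P$, by the argument of [DW25, Appendix B], which we recall. Let $(x,F)$ be a strict local minimizer. If $F$ had eigenvalues $\pm\sigma\ne0$, rotating a corresponding pair of eigenvectors in their plane would give other square roots of $F^2$ arbitrarily near $F$. So (EC) holds.

The two groups of eigenvalues in Lemma B.1 are then disjoint at $t=0$. With a fixed $\psi$, the map $Y\mapsto\psi(Y)Y^{1/2}$ is a continuous square root for $Y\succeq0$ near $F^2$, and it sends $F^2$ to $F$. Every feasible $x'\ne x$ close enough to $x$ therefore extends to a feasible point of (SSV-P) near $(x,F)$, and so $f(x')>f(x)$. ∎
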